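\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Lock}{Lock}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE \bf Memoryless Latent Safety Filters: Three Latent Coordinates Generically Suffice to Approximate Full-State Filters}
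\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A latent safety filter gives one action to all states that its encoder confuses, which suggests that a lossy encoder must cost safety or permissiveness.
We show that this cost can generically be made arbitrarily small, for smooth control-affine plants in continuous time with box-constrained inputs and a noise-free latent.
After almost every polynomial perturbation of the drift and of an encoder with three latent coordinates, every locally Lipschitz state feedback can be approximated by smooth, time-invariant, memoryless latent policies that obey the same input bounds.
On compact sets of initial states and finite horizons, the states converge uniformly and the applied inputs converge in mean square.
This holds for any number of states and inputs.
It follows that a full-state filter whose reachable set stays bounded under small disturbances, and whose commands are held for a fixed period, has a latent counterpart with nearly the same safety margin for all time and nearly the same interventions.
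Three is sharp, since two coordinates fail on an open set of plants and encoders.
For a fixed plant with $m$ inputs and regular equilibria, $2m+1$ generic coordinates suffice, and some such plants need at least $m$.
The results assert existence and give no bound on the gain of the policy.
\end{abstract}

\section{Introduction}\label{sec:intro}

A latent safety filter decides from a representation $z=E(x)$ whether to change a proposed action \cite{nakamura}.
The encoder $E$ is lossy, and a filter can fail because of what it discards \cite{kim}.
The basic question is therefore which representations are sufficient for safe control.

Lutkus et al.\ transfer a latent barrier to the plant with a margin for the latent-model error \cite{lutkus25}.
Mootz et al.\ add a second margin, the fiber defect, for the variation of safety among states with the same representation \cite{mootz}.
They show that an exactly hidden unstable direction can exclude every certificate, and they characterize transfer for linear plants by detectability.
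That characterization assumes a policy that already keeps the observable part of the state bounded.
It leaves open whether such a policy exists and how much of the full-state safe set it can retain.
They also point to the case in which discarded directions leak into the motion of $z$, and treat it as a problem for an observer.

Later work describes further costs of compression.
In discrete time, a filter must misjudge some state of a fiber on which an action is both safe and unsafe, and this forces conservatism on logged data \cite{mootz2}.
For linear plants, a linear encoder with an exact latent model supports stabilization only if it has as many coordinates as there are non-stable modes \cite{lutkus26}.

The classical remedies add memory or a clock.
Generic outputs determine the state through their history \cite{aeyels,gauthier,sauer}, and high-gain observers recover the trajectories of state feedback \cite{atassi}.
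Time-varying output feedback stabilizes plants that time-invariant feedback cannot \cite{coron}.
Fast oscillations in time generate new directions of motion \cite{suttner} and additional virtual measurements \cite{combes}.
The policies $u=\pi(z)$ of \cite{lutkus25,mootz} have neither memory nor a clock.

We show that generically they need neither.
A policy of $z$ is indeed wrong on most of each fiber, but it also determines where the closed loop spends its time.
A policy with suitable fine structure drives every trajectory, through small displacements, to latent values at which the action is right for that trajectory.
We prove the following.

\begin{itemize}
\item Detectability does not give a safe latent policy. With two latent coordinates, every policy fails on an open set of plants and encoders around a stabilizable and detectable linear system (\cref{prop:two}).
\item For almost every perturbation of a smooth control-affine plant and of an encoder with three coordinates, latent policies approximate every locally Lipschitz state feedback, in state and in input (\cref{thm:main}). For a fixed plant with regular equilibria, $2m+1$ generic coordinates suffice, and linear growth in $m$ is unavoidable (\cref{prop:degree}).
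\item For such encoders, a robustly bounded full-state filter with held commands transfers for all time, with an arbitrarily small loss of margin (\cref{cor:safe}).
\item For one input we give a sufficient condition that applies to a given encoder (\cref{prop:crit}).
\end{itemize}

The proof borrows the equivalent control of sliding modes \cite{utkin}, the nesting of scales in laminates and convex integration \cite{milton,gromov}, Cartan prolongation \cite{montgomery}, and polynomial perturbations as a notion of genericity \cite{sauer}.
Its main new step is \cref{lem:switch}, by which a static policy can branch on whether a larger input turns the latent velocity left or right.

\section{Problem Setup}\label{sec:setup}

We consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+G(x)u,\qquad x\in\R^n,\quad u\in U=[-1,1]^m,
\end{equation}
and an encoder $E:\R^n\to\R^k$.
The maps $f$, $G$ and $E$ are smooth, meaning $C^\infty$, and $G=(g_1,\dots,g_m)$ has full column rank everywhere.
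A \emph{latent policy} is a continuous map $\pi:\R^k\to U$, applied as $u=\pi(E(x))$.
The safe set is $\{h\ge0\}$ for a continuous function $h$.
We write $\sat$ for saturation to $[-1,1]$.

\subsection{Sufficient encoders}

\begin{definition}[Sufficiency]\label{def:suff}
The encoder is \emph{sufficient} for the plant if the following holds.
Let $\kappa:\R^n\to U$ be locally Lipschitz, let $X_0$ be a compact set from which the trajectories $x_\kappa$ under $u=\kappa(x)$ exist on $[0,T]$, and let $\varepsilon>0$.
Then there is a smooth latent policy $\pi$ whose trajectory $x_\pi$, from every initial state in $X_0$, satisfies
\begin{equation}\label{eq:suff}
\begin{gathered}
\max_{0\le t\le T}|x_\pi(t)-x_\kappa(t)|\le\varepsilon,\\
\int_0^T\bigl|\pi(E(x_\pi))-\kappa(x_\pi)\bigr|^2dt\le\varepsilon .
\end{gathered}
\end{equation}
\end{definition}

The encoder is fixed before the feedback and the safety function are chosen.
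The first bound will give safety.
The second says that the applied action, and not only its time average, is close to that of $\kappa$ most of the time.

Let $\mathcal P_l$ be the space of polynomial maps $\R^n\to\R^l$ of degree at most $4n+1$, with Lebesgue measure on the coefficients.
The plant has \emph{regular equilibria} if $0$ is a regular value of $(x,u)\mapsto f(x)+G(x)u$ on $\R^n\times\R^m$.
This holds, for example, if the linearization at every equilibrium is stabilizable.

\subsection{A motivating example}

We describe the mechanism informally.
Let $z=x_1$ and $\dot x_1=u+c\,x_2$, as in \cite{mootz}.
Let $\pi$ equal $u_0$ except on thin, closely spaced stripes, where it rises to $u_1$.
If $u_0+cx_2$ and $u_1+cx_2$ have the same sign, $z$ runs through the stripes and the input is $u_0$ most of the time.
If the signs differ, $z$ is caught on the flank of the next stripe, where $u\approx-cx_2$.
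The input then depends on the discarded coordinate, although the policy does not.

The effect vanishes at $c=0$, where the latent model is exact.
It is thus the latent-model error that carries information to the policy.
The question is how much can be built from this one effect.

\section{Impossibility Results}\label{sec:limit}

\subsection{Two latent coordinates}

For $n\ge3$ consider
\begin{equation}\label{eq:two}
\dot x_1=-x_1,\qquad \dot x_2=x_3+u,\qquad \dot x_3=2x_3+u,
\end{equation}
with $\dot x_i=-x_i$ for $i\ge4$ and $E(x)=(x_1,x_2)$.
This system is stabilizable and detectable.
A saturated linear state feedback keeps a small ellipsoid invariant, also for nearby plants and under small disturbances.

\begin{proposition}[Two coordinates fail]\label{prop:two}
Let $X_0$ be a neighborhood of the origin and let $S$ be bounded.
For every $(f,G,E)$ in some neighborhood of \eqref{eq:two}, in the topology of $C^1$ convergence on compact sets, and for every latent policy, some trajectory from $X_0$ leaves $S$.
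\end{proposition}

\begin{proof}
Otherwise there are systems $(f_\nu,G_\nu,E_\nu)$ converging to \eqref{eq:two} and policies that keep all trajectories from $X_0$ in $S$.
Fix a small $\delta>0$.
By the inverse function theorem there are pairs of initial states with equal values of $E_\nu$ that converge to $(\delta,0,\delta,0,\dots)$ and $(\delta,0,0,0,\dots)$.
Along a subsequence their trajectories converge locally uniformly to bounded trajectories $x,x'$ of \eqref{eq:two}, with some inputs.
Put $d=x-x'$, and suppose $d_3>0$ on $[0,T]$.

For large $\nu$ the first latent coordinate decreases along both trajectories at the rate $\delta e^{-t}+o(1)$.
Both latent curves are therefore $C^1$ graphs over $-z_1$ that start at one point.
At any common point of the graphs the inputs agree and the times differ by $o(1)$.
The slope of the first graph there exceeds that of the second by $d_3(t)e^{t}/\delta+o(1)>0$.
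So the first graph never falls below the second, and in the limit $d_2\ge0$ on $[0,T]$.

The function $w=d_3-d_2$ satisfies $\dot w=d_3\ge w$.
Hence $d_3\ge w\ge\delta e^t$ on $[0,T]$.
It follows that $d_3$ never reaches zero and is unbounded, a contradiction.
\end{proof}

\subsection{Continua of equilibria}

A second obstruction arises when one constant input holds many states at rest.

\begin{proposition}[Degree obstruction]\label{prop:degree}
For the plant $\dot x=u$ with $n=m$, which has regular equilibria, no encoder with $k<m$ is sufficient.
\end{proposition}

\begin{proof}
Suppose a smooth $\pi$ gives a flow within $1/8$ of $e^{-t}x$ for $|x|\le1$ and $t\le2$.
The image of $\pi$ has measure zero.
So for some small $c$ the field $\pi\circ E-c$ has no zero, and its flow $\Phi_t$ is within $1/4$ of $e^{-t}x$.
For $t\in[1,2]$ the map $\Phi_t$ sends the unit sphere into the open ball.
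Every $t\in(0,2]$ has a multiple in $[1,2]$, so none of these $\Phi_t$ fixes a point of the sphere.
The degree of $x-\Phi_t(x)$ on the ball is $1$ at $t=2$, hence for all $t\in(0,2]$.
Each $\Phi_t$ thus has a fixed point in the ball.
As $t\to0$ these points accumulate at a zero of the field, a contradiction.
\end{proof}

\section{Sufficiency Guarantees}\label{sec:main}

A third coordinate removes the first obstruction.
A perturbation of the drift, or a larger latent, removes the second.

\begin{theorem}[Generic sufficiency]\label{thm:main}
Let $f$, $G$ and $E$ be as in \cref{sec:setup}.
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=*,nosep]
\item If $k\ge3$, then for almost every $(P,Q)\in\mathcal P_k\times\mathcal P_n$ the encoder $E+P$ is sufficient for the plant $(f+Q,G)$.
\item If the plant has regular equilibria and $k\ge2m+1$, then for almost every $P\in\mathcal P_k$ the encoder $E+P$ is sufficient for $(f,G)$.
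\end{enumerate}
\end{theorem}

The proof occupies \cref{sec:constr,sec:generic}.
We first draw the consequence for safety.
A \emph{full-state filter} is a continuous map $\kappa(x,c)\in U$ that is locally Lipschitz in $x$, uniformly in $c$.
The command $c$ lies in a compact metric space and may contain a proposed action or a parameter of the constraint.
Let $R_\delta$ be the set reachable from $X_0$ under
\[
\dot x=f(x)+G(x)\kappa(x,c(t))+d(t),\qquad |d(t)|\le\delta,
\]
with piecewise constant commands.

\begin{corollary}[Transfer for all time]\label{cor:safe}
Let $E$ be sufficient, let $R_\delta$ be bounded for some $\delta>0$, and let $\tau,\varepsilon>0$.
There is a latent filter $\pi(z,c)\in U$, smooth in $z$, with the following property.
For every initial state in $X_0$ and every command that is constant on each period $[j\tau,(j+1)\tau)$,
\[
h(x(t))\ge\inf_{R_\delta}h-\varepsilon\qquad\text{for all }t\ge0,
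\]
and the integral of $|u-\kappa(x,c)|^2$ over each period is at most $\varepsilon$.
\end{corollary}

\begin{proof}
The set $R_\delta$ and its compact closure are invariant under each $\kappa(\cdot,c)$.
Take a finite net of commands $c_i$.
Apply \cref{def:suff} to each $\kappa(\cdot,c_i)$ on that closure, with horizon $\tau$ and tolerance $\varepsilon'$.
Let $\pi(\cdot,c)$ be the policy of a nearest $c_i$.

Consider a period, with time reset to zero, that starts in $R_\delta$.
Let $x_\kappa$ be the trajectory of $\kappa(\cdot,c_i)$ from the same state.
The curve $x_\kappa(t)+(t/\tau)(x_\pi(\tau)-x_\kappa(\tau))$ solves the disturbed equation with $|d|\le(1/\tau+C)\varepsilon'$, where $C$ is a Lipschitz constant of the full-state loops near $R_\delta$.
For small $\varepsilon'$ this gives $x_\pi(\tau)\in R_\delta$.
By induction every period starts in $R_\delta$, and the state always stays within $\varepsilon'$ of $R_\delta$.
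Both claims follow from \eqref{eq:suff} and the uniform continuity of $h$ and $\kappa$ on compact sets, once the net is fine and $\varepsilon'$ is small.
\end{proof}

The hypothesis holds when $X_0$ is the compact zero superlevel set of a control barrier function \cite{ames} whose derivative $\kappa$ makes strictly positive on the zero level set.
Then $R_\delta=X_0$ for small $\delta$, so the latent filter works from the entire set that the full-state filter certifies.
The constant $\inf_{R_\delta}h-\varepsilon$ is a certificate for the resulting loop in the sense of \cite[Def.~1]{mootz}, however much $h$ varies along the fibers.
Together with \cref{prop:two}, the corollary also shows that \cref{thm:main}(i) is false for $k=2$.

\section{Construction of the Policy}\label{sec:constr}

We build effective feedbacks in stages, each a limit of earlier ones.
Stripes lock the input to an equivalent control.
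Many locks branch on the orientation of the latent velocities, and many small branchings produce any function of the plane that these velocities span.
That plane then acts as an additional measurement, and the construction is repeated.

\subsection{Limits of feedback laws}

Fix an open set $O\subseteq\R^n$.
In this subsection $f$ and $G$ need only be continuous.
A \emph{law} is an upper semicontinuous map $K$ from $O$ to the nonempty compact convex subsets of $U$.
Continuous feedbacks are laws.
A \emph{$K$-process} is a solution $(x,u)$ of \eqref{eq:plant} on an interval $[0,T]$ with $x(t)\in O$ and $u(t)\in K(x(t))$ almost everywhere.
Processes \emph{converge} if the states converge uniformly to a curve in $O$ and the inputs converge weakly in $L^2$.
A sequence of processes that stays in a compact subset of $O$ has a convergent subsequence.

We write $K_\nu\to_VK$ if, whenever $K_\nu$-processes $(x_\nu,u_\nu)$ converge along a subsequence, the limit $(x,u)$ is a $K$-process and
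\[
\limsup\|u_\nu-u\|_{L^2}^2=\limsup\|u_\nu\|_{L^2}^2-\|u\|_{L^2}^2\le VT .
\]
We omit $V$ when no bound is claimed.
We say that the $K_\nu$ \emph{shrink into} $K$ if every limit point of $u_\nu\in K_\nu(x_\nu)$, with $x_\nu\to x\in O$, lies in $K(x)$.

\begin{lemma}[Limits]\label{lem:limit}
\emph{(i)} If the $K_\nu$ shrink into $K$ and the values of $K$ have diameter at most $w$, then $K_\nu\to_{w^2}K$.

\emph{(ii)} If $K_{\nu,\mu}\to_{V_\nu}K_\nu$ as $\mu\to\infty$ and $K_\nu\to_WK$, then $K_{\nu,\mu(\nu)}\to_{W+\limsup V_\nu}K$ for some $\mu(\nu)$.
\end{lemma}

\begin{proof}
(i) We have $\dist(u_\nu(t),K(x(t)))\to0$ almost everywhere.
Mazur's lemma and convexity give $u(t)\in K(x(t))$, and Fatou's lemma gives the bound.

(ii) Exhaust $O$ by compact sets $C_\nu$.
For large $\mu=\mu(\nu)$, every $K_{\nu,\mu}$-process $(x,u)$ in $C_\nu$ of duration $T\in\{1,1/2,\dots,1/\nu\}$ has a companion $K_\nu$-process $(x',u')$ with $|x-x'|\le1/\nu$, with $|\int_0^t(u-u')|\le1/\nu$ for all $t$, and with
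\[
\|u\|^2\le\|u'\|^2+V_\nu T+1/\nu .
\]
Indeed, a sequence of exceptions would have a convergent subsequence, whose limit would be a companion.
If $K_{\nu,\mu(\nu)}$-processes of duration $1/r$ converge, their companions have the same limit, and the claim follows for this duration.
Any other interval splits into such pieces and a remainder shorter than $1/r$, and we let $r\to\infty$.
\end{proof}

For a continuous map $e:O\to\R^N$, let $\cR_V(e)$ be the set of laws $K$ such that $\pi_\nu\circ e\to_VK$ for some continuous $\pi_\nu:\R^N\to U$.
By \cref{lem:limit} the $\pi_\nu$ can be taken smooth, and
\begin{equation}\label{eq:closed}
K_\nu\in\cR_{V_\nu}(e),\ K_\nu\to_WK\ \Longrightarrow\ K\in\cR_{W+\limsup V_\nu}(e).
\end{equation}

\begin{lemma}\label{lem:ball}
If on every open ball every continuous $\kappa:\R^n\to U$ belongs to $\cR_0(E)$, then $E$ is sufficient.
\end{lemma}

\begin{proof}
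Take a ball that contains the closed $\varepsilon$-neighborhood of all trajectories $x_\kappa$ from $X_0$, and smooth $\pi_\nu$ with $\pi_\nu\circ E\to_0\kappa$.
Suppose that for infinitely many $\nu$ some trajectory first deviates by $\varepsilon$ at a time $t_\nu\le T$.
Along a subsequence $t_\nu\to t_*$, and the processes converge on every $[0,t]$ with $t<t_*$.
By uniqueness the limit is a trajectory $x_\kappa$.
The deviations thus tend to zero on $[0,t_*)$, which contradicts their equicontinuity.
The second bound in \eqref{eq:suff} follows because along any convergent subsequence both $u_\nu$ and $\kappa(x_\nu)$ tend to $\kappa(x)$ in $L^2$.
\end{proof}

\subsection{Locking}

For the rest of \cref{sec:constr} there is one input, and we write
\begin{equation}\label{eq:single}
\dot x=F(x)+g(x)u,\qquad |u|\le1 .
\end{equation}
Until \cref{sec:crit}, $F$ and $g$ are continuous and $e:O\to\R^N$ is $C^1$.
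Put $a=\partial e\,F$ and $b=\partial e\,g$, so that $e$ moves with velocity $a+bu$.

A law is now an interval $[K^-(x),K^+(x)]$, with $K^-$ lower and $K^+$ upper semicontinuous.
We write $K\le L$ if $K^-\le L^-$ and $K^+\le L^+$.
A \emph{ladder} is a nondecreasing sequence of laws $(K_i)_{i\in\Z}$, called its rungs.
We extend it to real indices by
\[
K_\lambda=\bigl[K^-_{\lceil\lambda-2/3\rceil},\,K^+_{\lfloor\lambda+2/3\rfloor}\bigr].
\]
This is $K_i$ for $|\lambda-i|<1/3$ and $[K_i^-,K_{i+1}^+]$ for $\lambda\in[i+1/3,i+2/3]$.
For continuous $\alpha:\R^N\to\R$, the law
\[
K^\alpha(x):=K_{\alpha(e(x))}(x)
\]
selects a rung as a function of $e$.

For $\xi\in\R^N$ put $s(x,u)=\xi\cdot(a+bu)$.
Where $\xi\cdot b\ne0$, let $\ell(x)$ be the zero of $s(x,\cdot)$.
For laws $L\le M$ define $K=\Lock_\xi(L,M)$ by
\begin{align*}
K^-&=\begin{cases}\max\{L^-,\ell\}&\text{if }\xi\cdot b\ne0\text{ and }\ell<M^-,\\ L^-&\text{otherwise,}\end{cases}\\
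K^+&=\max\bigl(\{L^+\}\cup\{u\in[-1,M^+]:s(x,u)=0\}\bigr).
\end{align*}
The condition in the first line is open and that in the second is closed, so $K$ is a law.
It is nondecreasing in $L$ and in $M$, and $L\le K\le M$.
In particular $\Lock_\xi(L,L)=L$.

\begin{lemma}[Locking]\label{lem:lock}
Let $K$ be a ladder and let $\alpha\le\beta$ be continuous.
There are continuous $\alpha_\nu$ with $\alpha\le\alpha_\nu\le\beta$ and $K^{\alpha_\nu}\to\Lock_\xi(K^\alpha,K^\beta)$.
\end{lemma}

\begin{proof}
Let $p_\nu:\R\to[0,1]$ be continuous and $1$-periodic, equal to $1$ near $\Z$ and to $0$ at distance at least $1/\nu$ from $\Z$.
Put $\alpha_\nu(z)=\alpha(z)+(\beta(z)-\alpha(z))\,p_\nu(\nu\,\xi\cdot z)$.
Write $L=K^\alpha$, $M=K^\beta$ and $\varphi=\xi\cdot e$, so that $\dot\varphi=s(x,u)$.
The law $K^{\alpha_\nu}$ equals $L$ where $p_\nu=0$, equals $M$ where $p_\nu=1$, and always lies in $[L^-,M^+]$.

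Let $K^{\alpha_\nu}$-processes converge to $(x,u)$.
Let $t_0<T$ be a Lebesgue point of $u$, and put $x_0=x(t_0)$ and $I=[t_0,t_0+\tau]$.

\emph{Lower bound.}
Semicontinuity gives $u(t_0)\ge L^-(x_0)$.
Suppose $\xi\cdot b(x_0)>0$ and $\ell(x_0)<M^-(x_0)$.
Near $x_0$ we then have $\dot\varphi>0$ wherever $p_\nu=1$, so $\varphi$ cannot cross a level in $\nu^{-1}\Z$ downward.
For small $\tau$ and large $\nu$, $\varphi(x_\nu)$ thus decreases by at most $1/\nu$ over $I$.
Letting $\nu\to\infty$ and then $\tau\to0$ gives $s(x_0,u(t_0))\ge0$, that is, $u(t_0)\ge\ell(x_0)$.
The case $\xi\cdot b(x_0)<0$ is symmetric.

\emph{Upper bound.}
Let $I_\nu\subseteq I$ be the set of times with $\dist(\nu\varphi(x_\nu),\Z)\le1/\nu$.
By a change of variables, $\int_{I_\nu}s(x_\nu,u_\nu)\,dt$ is the signed length of the stripes between the initial and final values of $\varphi$, so it tends to zero.
Write the mean of $u_\nu$ on $I$ as $(1-\mu)u'+\mu u''$, where $\mu=|I_\nu|/\tau$ and $u',u''$ are the means on $I\setminus I_\nu$ and $I_\nu$.
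A mean over a null set is taken to be $-1$.
Let $\nu\to\infty$ and then $\tau\to0$ along subsequences.
Since $s$ is continuous and affine in $u$, the limits satisfy
\begin{gather*}
u(t_0)=(1-\mu)u'+\mu u'',\qquad \mu\,s(x_0,u'')=0,\\
u'\le L^+(x_0),\qquad -1\le u''\le M^+(x_0).
\end{gather*}
So $u(t_0)$ is at most the upper endpoint of $\Lock_\xi(L,M)(x_0)$.
\end{proof}

Let $A\le B$ be nondecreasing maps $\Z\to\Z$.
A ladder $L$ is \emph{derived from $K$ within $(A,B)$} if for every continuous $\alpha$ there are continuous $\alpha_\nu$ with
\[
A(\lfloor\alpha\rfloor)\le\alpha_\nu\le B(\lceil\alpha\rceil),\qquad K^{\alpha_\nu}\to L^\alpha .
\]
We use three rules.
\begin{enumerate}[label=(D\arabic*),leftmargin=*,nosep]
\item The ladder $L_i=\Lock_\xi(K_{A(i)},K_{B(i)})$ is derived from $K$ within $(A,B)$. For $A=B$ this is a reindexing.
\item Derivations compose, and so do their index maps.
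\item If ladders $L^\nu$ are derived from $K$ within $(A,B)$ and shrink, rung by rung, into a ladder $L$, then so is $L$.
\end{enumerate}
For (D1), let $\hat A:\R\to\R$ equal $A(i)$ on $[i-1/3,i+1/3]$ and be affine in between, and define $\hat B$ likewise.
By monotonicity, $\Lock_\xi(K^{\hat A\circ\alpha},K^{\hat B\circ\alpha})\subseteq L^\alpha$, and \cref{lem:lock} applies.
Rule (D2) is \cref{lem:limit}(ii).
In (D3) the laws $(L^\nu)^\alpha$ shrink into $L^\alpha$, because the ceiling is lower and the floor is upper semicontinuous, and \cref{lem:limit} applies.

\subsection{Branching on orientation}

A \emph{test} is a function $\sigma$ on $O$ of one of two kinds.
It is either a continuous function of $e(x)$ or, for some $\xi,\eta\in\R^N$,
\begin{equation}\label{eq:test}
\sigma=\langle\xi\wedge\eta,\,a\wedge b\rangle=(\xi\cdot a)(\eta\cdot b)-(\eta\cdot a)(\xi\cdot b).
\end{equation}
Let $H(t)$ be $\{0\}$ for $t<0$, $[0,1]$ for $t=0$ and $\{1\}$ for $t>0$.
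A \emph{counter} $J=[J^-,J^+]$ is an integer plus a finite sum of terms $H(\sigma)$.
The shifted ladder $K[J]$ has rungs
\[
K[J]_i(x)=\bigl[K^-_{i+J^-(x)}(x),\,K^+_{i+J^+(x)}(x)\bigr].
\]
We have $K[J][J']=K[J+J']$.
Since $-H(\sigma)=H(-\sigma)-1$, the negative of a counter is a counter.

Call a ladder \emph{$V$-available} if $K^\alpha\in\cR_V(e)$ for every continuous $\alpha$.
Reindexing by a nondecreasing $A$ preserves this property, since the reindexed ladder $L$ satisfies $L^\alpha\supseteq K^{\hat A\circ\alpha}$.

\begin{lemma}[Branching]\label{lem:switch}
Let $K$ be $V$-available, with $K^+_{i+3}-K^-_i\le w$ for all $i$ and $x$.
For every test $\sigma$, the ladder $K[H(\sigma)]$ is $(V+w^2)$-available.
\end{lemma}

\begin{proof}
It suffices to derive $K[H(\sigma)]$ from $K$ within the maps $A(i)=i$ and $B(i)=i+1$.
The approximating laws $K^{\alpha_\nu}$ then all lie in the law $[K^-_{\lceil\alpha\rceil-1},K^+_{\lfloor\alpha\rfloor+2}]$, of diameter at most $w$.
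So they converge with the bound $w^2$ by \cref{lem:limit}(i), and \eqref{eq:closed} gives the claim.

If $\sigma$ is a function of $e$, take $\alpha_\nu=\hat A\circ\alpha+\max\{0,\sat(\nu\sigma)\}$.
The laws $K^{\alpha_\nu}$ shrink into $K[H(\sigma)]^\alpha$.

Now let $\sigma$ be given by \eqref{eq:test}.
Fix an integer $S$, let $\Delta$ be the angle $180^\circ/S$, and put $\xi_j=\cos(j\Delta)\xi+\sin(j\Delta)\eta$.
Start from $L_i=K_i$, and for $j=0,\dots,S-1$ update
\begin{equation}\label{eq:sweep}
L_i\leftarrow\Lock_{\xi_j}\bigl(L_i,\ \Lock_{\xi_{j+1}}(L_i,K_{i+1})\bigr).
\end{equation}
To see that this is a derivation, reindex $K$ as the ladder of consecutive pairs $(L_i,K_{i+1})$.
One use of (D1) inserts the inner lock into each pair.
A second use replaces the first two entries of each triple by their lock.
At the end we retain only the $L_i$.
Each entry is built from $K_i$ and $K_{i+1}$ alone, so by (D2) the result is derived within $(A,B)$.
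The endpoints of $L_i$ never decrease, and $K_i\le L_i\le K_{i+1}$.

By (D3) it remains to show that $L_i$ shrinks into $K[H(\sigma)]_i$ as $S\to\infty$.
Where $\sigma=0$, this follows from $K_i\le L_i\le K_{i+1}$.
We therefore work on a compact neighborhood on which $\sigma$ has one strict sign.
There the curve
\[
v(u)=\bigl(\xi\cdot(a+bu),\ \eta\cdot(a+bu)\bigr),\qquad|u|\le1,
\]
lies on a line that misses the origin.
Its polar angle $\vartheta(u)$ has derivative $\sigma/|v|^2$, which is bounded away from zero, and it varies by uniformly less than $180^\circ$.
The function $\xi_j\cdot(a+bu)$ vanishes at the point $\ell_j$, if any, where $\vartheta\equiv90^\circ+j\Delta$ modulo $180^\circ$.
For large $S$ this has two consequences.
\begin{itemize}[leftmargin=*,nosep]
\item If $\ell_j,\ell_{j+1}\in[-1,1]$, then $\ell_{j+1}-\ell_j$ has the sign of $\sigma$.
\item Every subinterval of $[-1,1]$ of length $C/S$ contains such a pair, with $C$ independent of $S$ and $x$.
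\end{itemize}

Suppose $\sigma<0$.
The update \eqref{eq:sweep} raises $L_i^+$ only if $L_i^+<\ell_j\le\ell_{j+1}\le K_{i+1}^+$, which is impossible.
So $L_i\subseteq K_i$ at the end.

Suppose $\sigma>0$.
If $-1\le\ell_j<\ell_{j+1}<K_{i+1}^-$, the inner lock has lower endpoint at least $\ell_{j+1}$, and the update gives $L_i^-\ge\ell_j$.
Either such a pair exists within $2C/S$ of $K_{i+1}^-$, or $K_{i+1}^-\le-1+2C/S$.
In both cases $L_i\subseteq[K_{i+1}^--2C/S,\,K_{i+1}^+]$ at the end.
\end{proof}

\subsection{The velocity plane as a measurement}

Suppose $a\wedge b\ne0$ on $O$.
The unit bivector $\omega=a\wedge b/|a\wedge b|\in\Lambda^2\R^N$ represents the oriented plane spanned by the velocities of $e$.
We call $e^+=(e,\omega)$ the \emph{prolongation} of $e$.

\begin{lemma}[Prolongation]\label{lem:prolong}
$\cR_0(e^+)\subseteq\cR_0(e)$.
\end{lemma}

\begin{proof}
By \eqref{eq:closed} it suffices to show $\pi\circ e^+\in\cR_0(e)$ for every continuous $\pi$ with values in $[-1,1]$.
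Fix a compact $C\subset O$ and $\varepsilon>0$.

\emph{Step 1: a maximum of simple functions.}
By uniform continuity there are a large constant $c_0$ and points $y_1,\dots,y_r\in e^+(C)$ such that the functions
\[
\psi_l=\pi(y_l)-c_0|e^+-y_l|^2
\]
satisfy $|\max_l\psi_l-\pi\circ e^+|\le\varepsilon$ on $C$.
Since $|\omega|=1$, each $\psi_l$ is a continuous function of $e$ plus a linear function of $\omega$.

\emph{Step 2: counters.}
Let $D=\dim\Lambda^2\R^N$.
We claim that for all small $\delta$ there is a counter $J_l$ with $O(1/\delta)$ terms, such that at most $D$ of its tests vanish at any point and $|\delta J_l^\pm-\psi_l|\le\varepsilon/r$ on $C$.

For the function of $e$ we count thresholds spaced by $\delta$, and at most one of these tests vanishes at a point.
For the linear part let $\xi,\eta$ be independent and uniform on the unit sphere.
Then
\[
\mathbb E\bigl[\xi\wedge\eta\ \mathbf 1\{\langle\xi\wedge\eta,\omega\rangle>0\}\bigr]=c_N\,\omega,\qquad c_N>0 .
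\]
Indeed, by rotation we may take $\omega$ to be the first coordinate plane, and reflections of the other coordinates cancel all other components.
So a linear function of $\omega$ is an integral of these indicators against a bounded density.
Where the density is negative we replace $\xi$ by $-\xi$, at the price of a constant.
This gives a constant plus an integral against a positive measure $\mu$ with bounded density.

Partition the product of spheres into cells of diameter at most $\tau$, and choose $\lfloor\mu(\text{cell})/\delta\rfloor$ points in each cell.
Choose them so that any $D$ of the bivectors $\xi\wedge\eta$ are linearly independent, which holds for almost every choice.
Then at most $D-1$ of the corresponding tests \eqref{eq:test} vanish at a point.
Both endpoints of $\delta\sum H(\sigma)$ differ from the integral by at most
\[
\mu\{|\langle\xi\wedge\eta,\omega\rangle|\le2\tau\}+\delta\cdot\#\{\text{cells}\}.
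\]
By rotation invariance and the bound on the density, the first term tends to zero with $\tau$, uniformly in $\omega$.
Choosing $\tau$ and then $\delta$ small, and rounding the constants, proves the claim.

\emph{Step 3: taking the maximum.}
The ladder $K_i=\{\sat(\delta i)\}$ is $0$-available, since each $K^\alpha$ contains a continuous function of $e$.
For $l=1,\dots,r$, shift the current ladder by $J_l$, reindex it by $i\mapsto\max\{i,0\}$, and shift it by $-J_l$.
Such a round replaces the index $i$ in the two endpoints by
\[
\max\{i-J_l^\mp,0\}+J_l^\pm .
\]
On $C$, this index times $\delta$ is within $2\varepsilon/r$ of $\max\{\delta i,\psi_l\}$.
After $r$ rounds, a rung with $\delta i\le-1$ therefore has both endpoints within $3\varepsilon$ of $\pi\circ e^+$ on $C$.

\emph{Step 4: the mean-square error.}
Perform the shifts one test at a time.
Every intermediate ladder has endpoints $\sat(\delta I^\pm(x,i))$, where $I^\pm$ is nondecreasing and $1$-Lipschitz in $i$.
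A test increases $\sup_i(I^+-I^-)$ only where it vanishes, and by at most one.
So $I^+-I^-\le2rD$ throughout, and \cref{lem:switch} applies each time with $w=(2rD+3)\delta$.
There are $O(1/\delta)$ tests, each costing $O(\delta^2)$.
The final ladder is thus $O(\delta)$-available, and $\varepsilon$-available for small $\delta$.

Let $C$ exhaust $O$ and $\varepsilon\to0$.
We obtain laws in $\cR_{\varepsilon}(e)$ that shrink into $\pi\circ e^+$.
\Cref{lem:limit}(i) and \eqref{eq:closed} finish the proof.
\end{proof}

\subsection{A criterion for one input}\label{sec:crit}

Now let $F$, $g$ and $E$ be smooth on $\R^n$, and define the closed sets
\[
Z=\{F\wedge g=0\}\ \subseteq\ \Sigma=\{\partial E\,F\wedge\partial E\,g=0\}.
\]
Off $\Sigma$ put $E_0=E$ and $E_{r+1}=E_r^+$.
All these maps are defined and smooth there, because each has $E$ among its components.
A set is \emph{negligible} if every trajectory of \eqref{eq:single}, under every measurable input, spends zero time in it.

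\begin{proposition}[Criterion]\label{prop:crit}
Suppose that
\begin{enumerate}[label=\emph{(H\arabic*)},leftmargin=*,nosep]
\item the maps $E_r$, $r\ge0$, separate the points of $\R^n\setminus\Sigma$,
\item $\Sigma\setminus Z$ is negligible,
\item $E$ is injective on $Z$, and $E^{-1}(E(Z))\setminus\Sigma$ is negligible.
\end{enumerate}
Then on every open ball every continuous $\kappa:\R^n\to[-1,1]$ belongs to $\cR_0(E)$.
In particular $E$ is sufficient.
\end{proposition}

\begin{proof}
Fix the ball $\cB$ and put $Z_0=Z\cap\overline\cB$.
Since $E$ is injective on this compact set, Tietze's theorem gives a latent policy $\pi_0$ with $\pi_0\circ E=\kappa$ on $Z_0$.
Let $\chi:\R^k\to[0,1]$ be continuous and equal to $1$ on $E(Z_0)$.
We substitute
\[
u=\chi\pi_0+(1-\chi)\tilde u,\qquad|\tilde u|\le1,
\]
with $\chi$ and $\pi_0$ evaluated at $E(x)$.
The new plant has continuous fields with wedge product $(1-\chi)F\wedge g$.
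On $O=\{x\in\cB\setminus\Sigma:\chi<1\}$ it therefore has the same prolongations $E_r$.

By (H1) and the Stone--Weierstrass theorem, $\kappa$ is a locally uniform limit on $O$ of continuous functions of the $E_r$, which we saturate.
\Cref{lem:prolong} and \eqref{eq:closed} then give policies with $\tilde\pi_\nu\circ E\to_0\kappa$ on $O$, for the new plant.
We claim that on all of $\cB$, for the original plant,
\[
\chi\pi_0+(1-\chi)\tilde\pi_\nu\ \to_0\ \kappa_\chi:=\chi\pi_0+(1-\chi)\kappa .
\]
Take a convergent sequence of processes with limit $x$.
The inputs converge to $\kappa_\chi(x)$ in $L^2$ on each compact time interval on which $x\in O$.
They converge pointwise at the times with $\chi=1$.
At all other times $x\in\Sigma\setminus Z$, and these times form a null set.
Since the inputs are bounded, the claim follows, and $\kappa_\chi\in\cR_0(E)$.

Finally take $\chi_\nu(z)=\max\{0,1-\nu\dist(z,E(Z_0))\}$, or $\chi_\nu=0$ if $Z_0$ is empty.
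If $x_\nu\to x$, then $\kappa_{\chi_\nu}(x_\nu)\to\kappa(x)$ both when $x\in Z_0$ and when $E(x)\notin E(Z_0)$.
The other points of $\cB$ form a negligible set by (H2) and (H3).
Dominated convergence gives $\kappa_{\chi_\nu}\to_0\kappa$, and we apply \eqref{eq:closed} and \cref{lem:ball}.
\end{proof}

\begin{remark}\label{rem:Y}
Condition (H1) can be checked with Lie derivatives, which we write as $Y\rho$.
Where $dE^1\wedge dE^2(F,g)\ne0$, let $Y$ be the field in the span of $F$ and $g$ with $YE^1=1$ and $YE^2=0$.
Then $Y^rE^3$ is a smooth function of $E_r$ on this whole set.
Indeed, if $E_{r+1}=(E_r,\omega)$, the vector $YE_r$ has components $\omega^{l2}/\omega^{12}$, and the claim follows by induction and the chain rule.
So one coordinate serves as a clock, one absorbs the input, and one is differentiated.
\end{remark}

\section{Genericity}\label{sec:generic}

\subsection{Sets that are not negligible}

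Put $q=n+1$.
A \emph{probe} is a local solution of
\[
\gamma'(s)=\cos\theta(s)\,F(\gamma(s))+\sin\theta(s)\,g(\gamma(s)),
\]
where $\theta$ is a polynomial of degree less than $q$.
Probes depend on $n+q$ parameters.

\begin{lemma}\label{lem:flat}
Let $\rho$ be a smooth map on an open set disjoint from $Z$.
If $\{\rho=0\}$ is not negligible, some probe in that open set satisfies $\rho(\gamma(s))=O(s^q)$.
\end{lemma}

\begin{proof}
It suffices to find a point and a smooth nonvanishing field $Y$ near it, in the span of $F$ and $g$, with $Y^r\rho=0$ at that point for all $r\ge0$.
After reparametrization the integral curve of $Y$ solves the probe equation with a smooth $\theta$, which we replace by its Taylor polynomial.

If $\rho$ and all its iterated derivatives along $F$ and $g$ vanish at some point, take $Y=g$.
Otherwise $\{\rho=0\}$ is covered by the countably many sets $\{\rho=0,\ \psi=0,\ (F\psi,g\psi)\ne0\}$, where $\psi$ is a component of $\rho$ or an iterated derivative of one.
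Some trajectory lies in one of these sets at a set of times $\mathcal T$ of positive measure.
Put $Y=(g\psi)F-(F\psi)g$.
A Lipschitz function of time has zero derivative almost everywhere on its zero set.
So $d\psi(\dot x)=0$ almost everywhere on $\mathcal T$, and there $\dot x=F+gu$ is a nonzero multiple of $Y$.
By the same fact, if a smooth function vanishes at $x(t)$ for almost every $t\in\mathcal T$, then so does its derivative along $Y$.
Hence all $Y^r\rho$ vanish at $x(t)$ for almost every $t\in\mathcal T$.
\end{proof}

\subsection{The criterion holds almost surely}

We will treat the inputs one at a time, so the drift must be allowed to depend on the encoder.
Fix $j$, smooth functions $\kappa_i$ on $\R^n$ for $i<j$, and smooth functions $\pi_i$ on $\R^k$ for $i>j$.
For $p=(P,Q)$, with $Q=0$ in case (ii) of \cref{thm:main}, put $E_p=E+P$, $g=g_j$ and
\begin{equation}\label{eq:Fp}
F_p=f+Q+\sum_{i<j}\kappa_ig_i+\sum_{i>j}(\pi_i\circ E_p)\,g_i .
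\end{equation}

\begin{lemma}\label{lem:generic}
In both cases of \cref{thm:main}, the triple $(F_p,g,E_p)$ satisfies \emph{(H1)--(H3)} for almost every $p$.
\end{lemma}

\begin{proof}
We drop the subscript $p$ and use three facts.

First, let $\Psi(y,p)$ be a smooth submersion, defined for $(y,p)$ in an open set, where $y$ ranges over a manifold of dimension $d$.
Let $W$ be a finite union of submanifolds of codimension greater than $d$.
Then $\Psi^{-1}(W)$ has smaller dimension than the parameter space, so for almost every $p$ no $y$ has $\Psi(y,p)\in W$.

Second, polynomials of degree at most $4n+1$ realize arbitrary $2n$-jets at two distinct points.
To see this, multiply a polynomial of degree $2n$ by the $(2n+1)$th power of an affine function that vanishes at one point and not at the other.

Third, the $i$-jet of $F$ at a point depends only on the $i$-jets of $P$ and $Q$ there.
The same is then true of the $(i+1)$-jet of a probe from that point.

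\emph{Condition (H1).}
Suppose $x\ne x'$ lie off $\Sigma$ and $E_{2n}(x)=E_{2n}(x')$.
They share a velocity plane, so after permuting latent coordinates the field $Y$ of \cref{rem:Y} is defined at both.
Then
\[
Y^rE^3(x)-Y^rE^3(x')=0,\qquad r=0,\dots,2n .
\]
Perturb $P^3$ by a polynomial $\tilde P$ with zero $2n$-jet at $x'$ whose derivatives of order less than $r$ vanish at $x$.
This leaves the $(r-1)$-jet of $Y$ at $x$ and the equations of index less than $r$ unchanged.
It changes equation $r$ by $d^r\tilde P(x)[Y,\dots,Y]$, which is arbitrary.
The left-hand sides thus form a submersion, with $2n+1$ equations in $2n$ unknowns.

\emph{Condition (H2).}
If it fails, \cref{lem:flat} gives a probe starting off $Z$ along which $\partial E\,F\wedge\partial E\,g=O(s^q)$.
Along the probe put $Y=\gamma'$ and $Y_\perp=-\sin\theta\,F+\cos\theta\,g$.
All $2\times2$ minors of the $k\times2$ matrix $\Psi(s)=(\partial E\,Y,\ \partial E\,Y_\perp)$ then vanish modulo $s^q$.

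The Taylor coefficients of $\Psi$ of order less than $q$ depend submersively on $P$.
Indeed, a perturbation $\tilde P$ with zero $i$-jet at $\gamma(0)$ leaves those of order less than $i$ unchanged.
It changes the $i$th derivatives of the two columns by $d^{i+1}\tilde P[Y,\dots,Y,Y]$ and $d^{i+1}\tilde P[Y,\dots,Y,Y_\perp]$, which are arbitrary because $Y$ and $Y_\perp$ are independent.

The condition on the minors has codimension at least $2q$.
To see this, let $l\le q$ be the order to which $\Psi$ vanishes modulo $s^q$, which imposes $2kl$ conditions.
If $2l\ge q$, this is at least $3q$.
Otherwise some entry of $\Psi/s^l$ is nonzero at $s=0$.
The minors containing it determine $k-1$ other entries modulo $s^{q-2l}$, for a total of $2kl+(k-1)(q-2l)\ge2q$ conditions.
Since $2q>n+q$, no such probe exists for almost every $p$.

\emph{Condition (H3).}
The set $Z$ lies in a closed submanifold $\cM$ of $\R^n$, chosen as follows.
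In case (ii) let $\cM=\{x:f(x)\in\operatorname{range}G(x)\}$.
The regular level set $\{f+Gu=0\}$ lies in the graph of a smooth function of $x$, because $G$ has full rank.
So its projection $\cM$ is a closed submanifold of dimension $m$, or empty.
In case (i), Sard's theorem applied to the constant term of $Q$ shows that $0$ is a regular value of $(y,u)\mapsto F(y)+g(y)u$ for almost every $p$.
Then $\cM=Z$ is a closed submanifold of dimension one, or empty.

We claim that for almost every $p$ none of the following exists:
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item two distinct points of $\cM$ with the same value of $E$,
\item a unit tangent vector of $\cM$ annihilated by $\partial E$,
\item a probe with $\gamma(0)\notin\cM\cup\Sigma$ and a curve $y$ in $\cM$ with $E(\gamma(s))=E(y(s))+O(s^q)$.
\end{enumerate}
In (c) only the Taylor coefficients of $y$ of order less than $q$ matter, and $y'(0)\ne0$ because $\gamma(0)\notin\Sigma$.
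In case (ii) we work in countably many charts of the fixed manifold $\cM$.
In case (i) we describe points of $\cM$ by unknowns $(y,u)\in\R^{n+1}$ and add the equation $F(y)+g(y)u=0$, together with its derivative in (b) and its expansion modulo $s^q$ in (c).
The counts are
\[
\begin{array}{c|cc|cc}
&\multicolumn{2}{c|}{\text{case (i)}}&\multicolumn{2}{c}{\text{case (ii)}}\\
&\text{unknowns}&\text{eqs.}&\text{unknowns}&\text{eqs.}\\\hline
\text{(a)}&2n+2&2n+k&2m&k\\
\text{(b)}&2n+1&2n+k&2m-1&k\\
\text{(c)}&n+(n+2)q&(n+k)q&n+(m+1)q&kq
\end{array}
\]
and in each there are more equations than unknowns.

The equations that involve $E$ directly are submersive in $P$.
This is immediate in (a) and (b).
In (c) we vary the jet of $P$ at $\gamma(0)$ one order at a time, as above, and keep its jet at $y(0)$ fixed.
The added equations of case (i) can then be adjusted freely through the jets of $Q$ at the points of $\cM$, using $y'(0)\ne0$ in (c).
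This leaves the other equations unchanged if the jet of $Q$ at $\gamma(0)$ is kept fixed.
The claim follows.

By (a), $E$ is injective on $Z$, and $\Gamma=E^{-1}(E(Z))\setminus\Sigma$ is disjoint from $\cM$.
By (b), $\cM$ is covered by countably many pieces, each of which $E$ maps diffeomorphically onto the zero set of a submersion $\rho$ defined on an open subset of $\R^k$.
If $\Gamma$ were not negligible, neither would one of the sets $\{\rho\circ E=0\}\setminus(\cM\cup\Sigma)$ be.
\Cref{lem:flat} would then give a probe as in (c).
\end{proof}

\subsection{Several inputs}

\begin{proof}[Proof of \cref{thm:main}]
Choose countable families of smooth functions $\R^n\to[-1,1]$ and $\R^k\to[-1,1]$ that are dense among the continuous ones for locally uniform convergence.
For almost every $p$, the conclusion of \cref{lem:generic} holds for every $j$ and every choice of $\kappa_i$ and $\pi_i$ from these families.
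Fix such a $p$ and an open ball.
We show by induction on $j$ that every feedback
\begin{equation}\label{eq:mixed}
(\kappa_1,\dots,\kappa_j,\ \pi_{j+1}\circ E_p,\dots,\pi_m\circ E_p),
\end{equation}
with continuous $\kappa_i$ and $\pi_i$ taking values in $[-1,1]$, belongs to $\cR_0(E_p)$.

For $j=0$ this is a latent policy.
For $j\ge1$ we may assume, by \eqref{eq:closed}, that the $\kappa_i$ with $i<j$ and the $\pi_i$ with $i>j$ belong to the countable families.
Closing these loops leaves a single-input plant with drift \eqref{eq:Fp}.
\Cref{prop:crit} gives latent policies $\pi_{j,\nu}$ with $\pi_{j,\nu}\circ E_p\to_0\kappa_j$ for that plant.
Replace $\kappa_j$ in \eqref{eq:mixed} by $\pi_{j,\nu}\circ E_p$.
The resulting feedbacks belong to $\cR_0(E_p)$ by induction.
They converge to \eqref{eq:mixed} in the sense $\to_0$, because the other inputs are continuous functions of the state.
So \eqref{eq:closed} completes the step.
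The case $j=m$ and \cref{lem:ball} prove the theorem.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{An explicit encoder}

Consider a vehicle that advances at unit speed, with lateral offset $x_2$ and actuator state $x_n$:
\[
\dot x_1=1,\qquad \dot x_i=x_{i+1}\quad(2\le i<n),\qquad \dot x_n=u .
\]
Let $n\ge4$ and $E(x)=(x_1,x_n,x_2)$.
Here $Z$ and $\Sigma$ are empty.
The field of \cref{rem:Y} is the drift, and $Y^rE^3=x_{r+2}$ for $r\le n-2$.
By \cref{prop:crit} this encoder is sufficient without any perturbation, although it discards $n-3$ coordinates.

\subsection{A cart with a chain of links}

Let a force $u$ drive a frictionless cart that carries any number of links, with absolute angles $\theta_i$.
The potential energy is $\sum_iw_i\cos\theta_i$ with $w_i>0$.
At an equilibrium the velocities, the force and all $\sin\theta_i$ vanish.
The Hessian of the potential in the angles is nonsingular there, so the equilibria are regular.
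By \cref{thm:main}(ii), almost every perturbation of any smooth encoder with three coordinates is sufficient, for any number of links.

This includes the pole-only cartpole encoder of \cite{mootz}, padded with a zero coordinate.
Without the perturbation, two states that differ only in cart velocity receive the same inputs and drift apart.
So the gains of the policies that keep a fixed open set of initial states in a fixed bounded set must diverge as the perturbation vanishes.
Otherwise a limit of these policies would do the same with the unperturbed encoder.

\section{Conclusion}\label{sec:conc}

For generic control-affine plants and encoders, three latent coordinates let a memoryless policy approximate any locally Lipschitz state feedback, in state and in input.
A robustly bounded full-state filter with held commands then transfers with an arbitrarily small loss of margin.
Two coordinates can fail robustly, even around a detectable linear system.

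The result concerns what a representation permits in principle.
The policies have structure on many nested scales, and we bound neither their Lipschitz constant nor the cost of finding them.
Each of them tolerates sufficiently small errors in $z$, by Gr\"onwall's inequality applied to \eqref{eq:suff}, but that tolerance may be very small.
We do not treat a fixed sampling period for the latent, a fixed noise level, or plants that are not affine in the input.
For fixed plants with several inputs, the exact latent dimension needed between $m$ and $2m+1$ remains open.

Within this setting, the variation of safety along fibers does not by itself force a loss of safety or permissiveness.
A lower bound on that loss for generic encoders must also involve a limit on gain, sampling rate or noise.

\end{document}
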